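# Selection Curves of the Relaxed Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a monotone variational inequality has several solutions, the limit of the relaxed proximal point algorithm (PPA) may depend on the relaxation factor. We fix the problem, the proximal matrix, and the starting point, let the factor range over a compact subinterval of $(0,2)$, and ask which curves the limit can trace. In the seminorm of the proximal matrix, the modulus of continuity $\omega$ of the curve at each point satisfies $\int_0^1(\omega(\eta)/\eta)^2d\eta<\infty$. Conversely, every curve in $\mathbb R^m$ with a uniform concave modulus satisfying this condition is traced for some Lipschitz monotone problem in a Hilbert space. Every curve in $\mathbb R^m$ that is Hölder continuous with exponent greater than $1/2$ is traced for a finite-dimensional problem, and also by the relaxed alternating direction method of multipliers (ADMM) on a convex program. The last statement fails for the exponent $1/2$, with limits measured in the same seminorm.

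## 1. Introduction

Let $\Omega\subseteq\mathbb R^n$ be closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be monotone. The variational inequality $\mathrm{VI}(\Omega,F)$ asks for $w^*\in\Omega$ with

$$(w-w^*)^TF(w^*)\ge0,\quad\forall w\in\Omega.\tag{1}$$

We suppose that its solution set $\Omega^*$ is not empty.

The proximal point algorithm goes back to Martinet [1] and Rockafellar [2]. Its relaxed version, due to Gol'shtein and Tret'yakov [3], can be written with a symmetric positive semidefinite matrix $G$ and a factor $\gamma\in(0,2)$ as

$$\widetilde w^k\in\Omega,\quad(w-\widetilde w^k)^T\big[F(\widetilde w^k)+G(\widetilde w^k-w^k)\big]\ge0,\quad\forall w\in\Omega,\tag{2a}$$

$$w^{k+1}=w^k-\gamma(w^k-\widetilde w^k).\tag{2b}$$

Throughout, (2a) is assumed to be solvable for every $w^k$.

An important instance comes from the convex program

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}.\tag{3}$$

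Take $w=(x,y,\lambda)$ with $x\in\mathcal X$, $y\in\mathcal Y$, and $\lambda$ free, and put

$$F(w)=\begin{pmatrix}\nabla\theta_1(x)-A^T\lambda\\ \nabla\theta_2(y)-B^T\lambda\\ Ax+By-b\end{pmatrix},\qquad G=\begin{pmatrix}0&0&0\\0&B^TB&-B^T\\0&-B&I\end{pmatrix}.\tag{4}$$

Then (2a)–(2b) is the relaxed ADMM with unit penalty [4, 5].

Li and You [5] proved ergodic and nonergodic $O(1/t)$ rates for (2a)–(2b). Their nonergodic rate rests on the monotonicity of the residual $\|w^k-\widetilde w^k\|_G$. Gu and Yang later found the tight nonergodic rate for $\gamma=1$ [6] and the tight ergodic rate of the relaxed method [7]. Semidefinite proximal terms are studied in depth in [8, 9].

These results do not say how the solution that is found depends on $\gamma$. For an affine equation it does not depend on $\gamma$, because the limit is a projection of the starting point; see [10] for the effect of $\gamma$ on the speed in such a setting. For nonlinear problems, the classical tool for comparing two proximal sequences is Kobayashi's inequality [11], whose bound grows with the number of steps when the steps are constant. The related theory of asymptotic equivalence [12] transfers convergence from one scheme to another, but does not describe the limit as a function of a parameter.

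Fix an interval $\Gamma=[\gamma_-,\gamma_+]$ with $0<\gamma_-<\gamma_+<2$. For given $\Omega$, $F$, $G$, and $w^0$, we call

$$S(\gamma):=\lim_{k\to\infty}G^{1/2}w^k,\qquad\gamma\in\Gamma,\tag{5}$$

the *selection curve*. We ask which curves arise in this way. To our knowledge, this question has not been studied. We prove the following.

1. The oscillation of $S$ within distance $1/t$ of a given factor is controlled by the mean of the first $t$ residuals of that one run. Hence $S$ satisfies a square Dini condition at every point (Theorem 4).
2. All curves in $\mathbb R^m$ with a given concave modulus of continuity $\omega$ are selection curves of problems in Hilbert space if and only if $\int_0^1(\omega(\eta)/\eta)^2d\eta<\infty$. The same integral determines, up to constant factors, the initial distance needed to obtain all Lipschitz curves of this class in finite dimensions (Theorem 9).
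3. All $\alpha$-Hölder curves in $\mathbb R^m$ are selection curves of finite-dimensional problems if and only if $\alpha>1/2$ (Theorem 10). For $\alpha>1/2$ they are also traced by the relaxed ADMM (Corollary 11).

For example, there is a finite-dimensional convex program on which the solution found by the relaxed ADMM runs through the von Koch curve as $\gamma$ varies. On the other hand, no selection curve covers a set of positive area.

## 2. Preliminaries

This section collects the known facts that we need and turns the construction of a problem into a system of inequalities.

We also allow $\mathbb R^n$ to be replaced by a real Hilbert space. In that case $G=I$ and (5) is a weak limit. We write

$$d:=\inf_{w^*\in\Omega^*}\|w^0-w^*\|_G,\qquad z^k:=G^{1/2}w^k,\qquad u^k:=G^{1/2}(w^k-\widetilde w^k),\qquad r_k:=\|u^k\|.$$

Unless stated otherwise, constants $C$, $c$ and those implied by $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $\Gamma$.

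The reduction in the first lemma is standard [8, 9]. The inequalities (7) come from Theorem 4 and formulas (45)–(46) of [5].

**Lemma 1.** *There is a mapping $V$ on the range of $G$, independent of $\gamma$ and with zero set $G^{1/2}\Omega^*$, such that $u^k=V(z^k)$ and*

$$\langle z-z',V(z)-V(z')\rangle\ge\|V(z)-V(z')\|^2.\tag{6}$$

*The mapping $T_\gamma:=I-\gamma V$ is nonexpansive, $z^{k+1}=T_\gamma z^k$, and the limit (5) exists and is a zero of $V$. Moreover,*

$$\gamma(2-\gamma)\sum_{k\ge0}r_k^2\le d^2,\qquad r_k^2-r_{k+1}^2\ge\frac{2-\gamma}{\gamma}\|u^k-u^{k+1}\|^2.\tag{7}$$

*Proof.* Let $\widetilde w,\widetilde w'$ solve (2a) for the data $w,w'$. Testing each inequality at the other solution and using monotonicity gives

$$(\widetilde w-\widetilde w')^TG\big[(w-\widetilde w)-(w'-\widetilde w')\big]\ge0.$$

Thus $V(G^{1/2}w):=G^{1/2}(w-\widetilde w)$ is well defined and satisfies (6). If this vector vanishes, then $\widetilde w\in\Omega^*$ and $G^{1/2}w=G^{1/2}\widetilde w$. If $w\in\Omega^*$, we can take $\widetilde w=w$. This identifies the zero set. By (6),

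$$\|T_\gamma z-T_\gamma z'\|^2\le\|z-z'\|^2-\gamma(2-\gamma)\|V(z)-V(z')\|^2.$$

Taking $z=z^k$, with $z'$ a zero of $V$ or $z'=z^{k+1}$, gives (7). Finally, $T_\gamma$ is averaged, and the iterates of an averaged mapping with a fixed point converge weakly to a fixed point [13, Section 5.2]. □

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. A curve $f:\Gamma\to\mathbb R^m$ is *$\omega$-continuous* if $\|f(\gamma)-f(\gamma')\|\le\omega(|\gamma-\gamma'|)$.

We say that $f$ is *realized* in a Hilbert space $\mathcal H=\mathbb R^m\times\mathcal H'$ if there are a monotone $1$-Lipschitz mapping $F:\mathcal H\to\mathcal H$ and a point $w^0$ with the following property. For $\Omega=\mathcal H$, $G=I$, and every $\gamma\in\Gamma$, the iterates converge in norm to $(f(\gamma),0)\in\Omega^*$.

A *family* is a function $P(k,\gamma)$ of $k\in\{0,1,\dots\}$ and $\gamma\in\Gamma$ with values in a Hilbert space. Its *velocity* is

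$$P^\circ(k,\gamma):=\frac{P(k,\gamma)-P(k+1,\gamma)}{\gamma}.$$

For a pair of arguments $(k,\gamma),(k',\gamma')$, write $\Delta P:=P(k,\gamma)-P(k',\gamma')$ and

$$Q(P):=\langle\Delta P,\Delta P^\circ\rangle-2\|\Delta P^\circ\|^2.$$

The quantity $Q$ is quadratic in $P$ and additive over orthogonal components. We identify $\mathbb C$ with $\mathbb R^2$. If a complex family satisfies $P^\circ=\nu P$ at both arguments, then

$$Q(P)=(\operatorname{Re}\nu-2|\nu|^2)\,|\Delta P|^2.\tag{8}$$

The Kirszbraun–Valentine theorem [14] states that a nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space. Genel and Lindenstrauss [15] and Bauschke and Tung [16] used it to prescribe one orbit. We use it to prescribe the orbits for all $\gamma$ at once.

**Lemma 2.** *Let $W$ be a family in $\mathbb R^m\times\mathcal H'$ with $W(0,\gamma)=w^0$ and $W(k,\gamma)\to(f(\gamma),0)$ for every $\gamma\in\Gamma$. If $Q(W)\ge0$ for all pairs, then $f$ is realized in this space with $d\le\|w^0-(f(\gamma_-),0)\|$.*

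*Proof.* The inequality $Q(W)\ge0$ says that $\|\Delta W-4\Delta W^\circ\|\le\|\Delta W\|$. Hence $W\mapsto W-4W^\circ$ is well defined and has a nonexpansive extension $T$.

The mapping $V:=(I-T)/4$ is $\frac12$-Lipschitz, satisfies (6), and has $V(W)=W^\circ$. Therefore $I-V$ is a bijection with a $2$-Lipschitz inverse, and $F:=V\circ(I-V)^{-1}$ is monotone and $1$-Lipschitz.

The solution of (2a) is $\widetilde w^k=w^k-V(w^k)$, so $w^k=W(k,\gamma)$. Since $W^\circ\to0$, each limit is a zero of $F$. □

## 3. The Regularity of the Selection Curve

We begin by comparing two runs from the same point. As in the classical comparison of Yosida approximations [17], we differentiate their squared distance. The two runs use different time grids, and the second inequality in (7) controls the resulting error over the whole half-line.

**Lemma 3.** *For all $\gamma,\delta\in\Gamma$,*

$$\|S(\gamma)-S(\delta)\|\lesssim r_0+|\gamma-\delta|\,d.\tag{9}$$

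*Proof.* For the run with factor $\gamma$ and $t\in[k\gamma,(k+1)\gamma)$, put

$$z(t)=z^k-(t-k\gamma)u^k,\qquad u(t)=u^k,\qquad\tau(t)=t-k\gamma-\gamma/2.$$

Define $\hat z,\hat u,\hat\tau$ in the same way for $\delta$, and let $e=u-\hat u$. The current iterates of the two runs are $z+(\tau+\gamma/2)u$ and $\hat z+(\hat\tau+\delta/2)\hat u$. We apply (6) to them and use the identity

$$2\langle au-\hat a\hat u,e\rangle=(a+\hat a)\|e\|^2+(a-\hat a)(\|u\|^2-\|\hat u\|^2).$$

For almost every $t$, this gives

$$\begin{aligned}\frac{d}{dt}\|z-\hat z\|^2\le{}&-\Big(2-\frac{\gamma+\delta}2\Big)\|e\|^2+\frac{\gamma-\delta}2\big(\|u\|^2-\|\hat u\|^2\big)\\&+(\tau-\hat\tau)\big(\|u\|^2-\|\hat u\|^2\big)+(\tau+\hat\tau)\|e\|^2.\end{aligned}\tag{10}$$

By (7), the $L^2(0,\infty)$ norms of $u$ and $\hat u$ are $\lesssim d$. Let $E$ be the $L^2$ norm of $e$. The integrals of the first two terms on the right are at most $-(2-\gamma_+)E^2$ and $C|\gamma-\delta|dE$.

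The primitives of $\tau$ and $\hat\tau$ that vanish at $0$ are bounded by $1/2$. The functions $\|u\|^2$ and $\|\hat u\|^2$ decrease from $r_0^2$ to $0$. Integration by parts therefore bounds the integral of the third term by $Cr_0^2$.

For the last term, consider a cell $\mathcal I=[k\gamma,(k+1)\gamma)$. On it, $\tau$ has mean zero and $|\tau|\le1$. Thus

$$\int_{\mathcal I}\tau\|e\|^2=\int_{\mathcal I}\tau\Big(\|e\|^2-\min_{\mathcal I}\|e\|^2\Big)\le2\operatorname{osc}_{\mathcal I}(e)\int_{\mathcal I}\|e\|.$$

On $\mathcal I$, the function $u$ is constant and $\hat u$ has at most $1+\gamma_+/\gamma_-$ jumps. By (7), the squared norms of all jumps of $\hat u$ have sum $\lesssim r_0^2$. Hence $\sum_{\mathcal I}\operatorname{osc}_{\mathcal I}(e)^2\lesssim r_0^2$, and the Cauchy–Schwarz inequality gives $\int\tau\|e\|^2\le Cr_0E$. The same argument applies to $\hat\tau$.

Integrating (10) and using weak lower semicontinuity of the norm, we obtain

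$$\|S(\gamma)-S(\delta)\|^2\le-(2-\gamma_+)E^2+C(r_0+|\gamma-\delta|d)E+Cr_0^2.$$

Maximizing over $E$ proves (9). □

Define the modulus of continuity of $S$ at $\delta$ by

$$\omega_\delta(\eta):=\sup\{\|S(\gamma)-S(\delta)\|:\gamma\in\Gamma,\ |\gamma-\delta|\le\eta\}.$$

**Theorem 4.** *Let $\delta\in\Gamma$, and let $r_k$ be the residuals of the run with factor $\delta$. For every integer $t\ge1$,*

$$\omega_\delta(1/t)\lesssim\frac1t\Big(d+\sum_{k=0}^{t-1}r_k\Big).\tag{11}$$

*Consequently,*

$$\int_0^1\Big(\frac{\omega_\delta(\eta)}{\eta}\Big)^2d\eta\lesssim d^2.\tag{12}$$

*Proof.* Let $|\gamma-\delta|\le1/t$, and let $z^k$ and $\hat z^k$ be the runs with factors $\gamma$ and $\delta$. Since $T_\gamma$ is nonexpansive,

$$\|z^{k+1}-\hat z^{k+1}\|\le\|z^k-\hat z^k\|+r_k/t.$$

Start a third run at $\hat z^t$ with factor $\gamma$. By nonexpansiveness, its limit is within $t^{-1}\sum_{k<t}r_k$ of $S(\gamma)$. The distance from $\hat z^t$ to the zero set of $V$ is at most $d$, so Lemma 3 places the same limit within $C(r_t+d/t)$ of $S(\delta)$. The residuals are nonincreasing, so $r_t\le t^{-1}\sum_{k<t}r_k$. This proves (11).

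The integral in (12) is at most $\sum_{t\ge1}\omega_\delta(1/t)^2$. Now use (11), Hardy's inequality

$$\sum_{t\ge1}\Big(\frac1t\sum_{k<t}r_k\Big)^2\le4\sum_{k\ge0}r_k^2,$$

and (7). □

By (7) and (11), $S$ is $\frac12$-Hölder with constant $Cd$. Restricting the integral in (12) to $[\eta,2\eta]$ shows that $\omega_\delta(\eta)=o(\sqrt\eta)$ at every $\delta$.

It follows that $S(\Gamma)$ has zero two-dimensional Hausdorff measure. Indeed, for any $\kappa>0$ we can cover $\Gamma$ by finitely many subintervals $\mathcal I$ with $(\operatorname{diam}S(\mathcal I))^2\le\kappa|\mathcal I|$, so that no point is covered more than twice.

## 4. Iterates with Prescribed Limits

We now construct a family to which Lemma 2 applies. Fix a modulus $\omega$, an $\omega$-continuous curve $f$, a number $\varepsilon\in[0,1/64]$, and positive numbers $\sigma_0,\sigma_1,\dots$. Put $a_j:=2^{(1/2+10\varepsilon)j}\sigma_j$, and assume that

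$$2^{-3/4}\le\frac{\sigma_{j+1}}{\sigma_j}\le2^{-1/4},\qquad\omega(2^{-j})\le2^{-4\varepsilon j}\sigma_j,\qquad\sum_{j\ge0}a_j^2<\infty.\tag{13}$$

Theorem 9 will use $\varepsilon=0$, and Theorem 10 will use $\varepsilon>0$.

The family has three main components. An *output* moves toward $f(\gamma)$ and may make $Q$ negative. A *clock* compensates for this when the two factors are close. A *memory* of $\gamma$, written at finer and finer scales, compensates when they are far apart.

Let $J=\{j_0,j_1,\dots\}$, where $j_0=0$ and $j_{h+1}=\lfloor(1+\varepsilon)j_h\rfloor+1$. For an integer $p\ge0$, let $p^-\le p\le p^+$ be the nearest elements of $J$. Then

$$p\le(1+\varepsilon)p^-,\qquad p^+\le(1+\varepsilon)p.\tag{14}$$

We always order a pair $(k,\gamma),(k',\gamma')$ so that $k\le k'$. Put $\eta=|\gamma-\gamma'|$, and define $N=2^p$ by $N\le k+1<2N$. Let $l$ be the largest integer in $[0,p]$ with $2^l\eta\le2$. With a constant $c_0\in(0,1]$ to be fixed in Lemma 5, we distinguish three cases and define

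$$\Theta:=\begin{cases}\sigma_p^2N\eta^2&\text{in case I: }N\eta\le c_0,\ k=k',\\ \sigma_p^2/N&\text{in case II: }N\eta\le c_0,\ k<k',\\ \sigma_p\sigma_l/N&\text{in case III: }N\eta>c_0.\end{cases}$$

The clock is $R=(R_j)_{j\in J}$, where

$$R_j(k,\gamma):=a_j(1-\gamma\nu_j)^k,\qquad\nu_j:=4\beta_j^2+\mathbf i\beta_j,\qquad\beta_j:=2^{-j/2-3},$$

and $\mathbf i$ is the imaginary unit.

**Lemma 5.** *For all pairs, $Q(R)\ge0$. There is $c_0$, depending only on $\Gamma$, such that $Q(R)\gtrsim N^{16\varepsilon}\Theta$ in cases I and II whenever $k\ge3$.*

*Proof.* By (8), $Q(R_j)\ge\beta_j^2|\Delta R_j|^2$ for every $j$. This gives the first claim.

Take $j=p^+$ and write $\beta=\beta_j$, $g=1-\gamma\nu_j$, and $g'=1-\gamma'\nu_j$. Both $g$ and $g'$ have absolute value in $[1-8\beta^2,e^{-\gamma_-\beta^2}]$ and argument in $[-3\beta,-\gamma_-\beta/2]$. Since $k\beta^2\le1/32$, their $k$th powers have absolute value at least $3/4$.

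We have $g'/g=1+\xi$ with $\beta\eta\le|\xi|\le2\beta\eta$. If $N\eta\le1$, then $k|\xi|\le1/2$, and so $|(1+\xi)^k-1-k\xi|\le k|\xi|/2$. Thus

$$|g^k-g'^k|\asymp\beta N\eta.\tag{15}$$

Next, $|1-g'^s|\gtrsim\beta$ for every integer $s\ge1$. If $s\beta\le1/2$, this holds because the argument of $g'^s$ lies in $[-3/2,-\gamma_-\beta/2]$. Otherwise it holds because $|g'|^s\le e^{-\gamma_-\beta/2}$. Hence $|g'^k-g'^{k'}|\gtrsim\beta$ when $k<k'$. By (15), we can fix $c_0$ so small that $|g^k-g'^{k'}|\gtrsim\beta$ in case II.

In both cases, (13) and (14) now give

$$Q(R)\gtrsim a_j^2\beta^4\frac{N\Theta}{\sigma_p^2}\gtrsim2^{20\varepsilon j}\,2^{-5(j-p)/2}\,\Theta\ge N^{16\varepsilon}\Theta.\qquad\square$$

Call $(i,j)\in J\times J$ *admissible* if $i\le j$ and either $i=0$ or $i\ge\varepsilon j/4$. With an integer $K\ge1$ to be fixed in Lemma 6, put

$$\mu_j:=2^{-j-2},\qquad L_i:=2^{(1-8\varepsilon)i-K},\qquad\chi_i(k):=\min\{1,(k-1)_+/L_i\}.$$

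The memory $M$ has one complex coordinate for each admissible $(i,j)$:

$$M_{ij}(k,\gamma):=\chi_i(k)E_{ij}(k,\gamma),\qquad E_{ij}(k,\gamma):=\sqrt{\sigma_i\sigma_j}\,e^{\mathbf i2^i\gamma}(1-\gamma\mu_j)^k.$$

Its velocity is

$$M_{ij}^\circ(k,\gamma)=\Big(\chi_i(k+1)\mu_j-\frac{\chi_i(k+1)-\chi_i(k)}\gamma\Big)E_{ij}(k,\gamma).$$

We call $M_i=(M_{ij})_j$ the $i$th *level*. We have $\mu_j\le1/L_i$, $|\partial_\gamma E_{ij}|\lesssim2^i\sqrt{\sigma_i\sigma_j}$, and $\sum_{j\ge i}\sigma_j\lesssim\sigma_i$. Writing $\operatorname{Lip}$ for the Lipschitz constant in $\gamma$, we obtain at every time $k$

$$\|M_i\|\lesssim\sigma_i,\qquad\|M_i^\circ\|\lesssim\frac{\sigma_i}{L_i},\qquad\operatorname{Lip}M_i\lesssim\frac{k2^i\sigma_i}{L_i},\qquad\operatorname{Lip}M_i^\circ\lesssim\frac{2^i\sigma_i}{L_i}.\tag{16}$$

The constants in (16) do not depend on $K$.

**Lemma 6.** *There is $K$, depending only on $\Gamma$, such that for $k\ge3$*

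$$Q(M)\ge-CN^{16\varepsilon}\Theta\ \text{ in cases I and II},\qquad Q(M)\ge cN^{-4\varepsilon}\Theta\ \text{ in case III}.$$

*Proof.* Call level $i$ *complete* if $k\ge L_i+1$. For such a level, $M_{ij}^\circ=\mu_jM_{ij}$ at both arguments, so (8) gives

$$Q(M_{ij})\ge\tfrac12\mu_j|\Delta M_{ij}|^2\ge0.\tag{17}$$

An incomplete level has $L_i>k-1\ge N/2$, and therefore $i>(1+8\varepsilon)p+K-1$. In particular, all levels $i\le p$ are complete. By (13) and the first two bounds in (16),

$$\sum_{i\text{ incomplete}}|Q(M_i)|\lesssim\frac1N\sum_{i\text{ incomplete}}\sigma_i^2\lesssim2^{-K/2}N^{-4\varepsilon}\frac{\sigma_p^2}N,\tag{18}$$

with constants independent of $K$. This settles case II.

In case I, the last two bounds in (16) give

$$\sum_{i\text{ incomplete}}|Q(M_i)|\lesssim4^KN\eta^2\sum_{i>p}2^{16\varepsilon i}\sigma_i^2\lesssim4^KN^{16\varepsilon}\Theta,$$

where we used $16\varepsilon\le1/4$. This settles case I once $K$ is fixed.

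In case III, take $j=p^+$. Let $i=l^-$ if $(l^-,j)$ is admissible, and let $i=0$ otherwise. In the latter event, (14) gives $l\le(1+\varepsilon)\varepsilon j/4\le\varepsilon p$. Thus in either event $l-\varepsilon p\le i\le l$. The definition of $l$ gives $c_0\le2^l\eta\le2$, and hence

$$c_0N^{-\varepsilon}\le2^i\eta\le2.$$

Level $i$ is complete, and the two values of $M_{ij}$ have arguments differing by $2^i\eta$. Since $(1-\gamma\mu_j)^k\ge1/4$,

$$|\Delta M_{ij}|\ge|M_{ij}(k,\gamma)|\sin(2^i\eta)\gtrsim\sqrt{\sigma_i\sigma_j}\,N^{-\varepsilon}.$$

We also have $\sigma_i\ge\sigma_l$, $\sigma_j\ge N^{-\varepsilon}\sigma_p$, and $\mu_j\gtrsim N^{-1-\varepsilon}$. So (17) yields $Q(M_{ij})\gtrsim N^{-4\varepsilon}\Theta$, with a constant independent of $K$. Because $\sigma_p^2/N\le\Theta$, we can fix $K$ so that (18) is at most half of this lower bound. □

To define the output, let $f_0\equiv f(\gamma_-)$. For $j\ge1$, let $f_j$ be the piecewise linear interpolant of $f$ on the partition of $\Gamma$ into $2^j$ equal intervals. By (13),

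$$\sup_\Gamma\|f-f_j\|\lesssim2^{-4\varepsilon j}\sigma_j,\qquad\operatorname{Lip}f_j\lesssim2^{j-4\varepsilon j}\sigma_j.\tag{19}$$

Put $Z(0,\cdot)=f_0$ and $Z(2^j,\cdot)=f_j$ for $j\ge0$, and interpolate linearly in $k$.

**Lemma 7.** *For $k\ge3$, one has $Q(Z)\ge-CN^{-4\varepsilon}\Theta$ in all three cases.*

*Proof.* Let $\bar\sigma=N^{-4\varepsilon}\sigma_p$. By (19), at all times not earlier than $k$ we have $\|Z-f\|\lesssim\bar\sigma$ and $\|Z^\circ\|\lesssim\bar\sigma/N$. At time $k$ we also have $\operatorname{Lip}Z\lesssim N\bar\sigma$ and $\operatorname{Lip}Z^\circ\lesssim\bar\sigma$.

In case I these bounds give $|Q(Z)|\lesssim N\bar\sigma^2\eta^2$. In the other cases they give $|Q(Z)|\lesssim(\bar\sigma+\omega(\eta))\bar\sigma/N$. It remains to observe that $\omega(\eta)\le\sigma_p$ in case II and $\omega(\eta)\le2\sigma_l$ in case III. □

One more component is needed for the first steps:

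$$U(k,\gamma):=\big((1-\gamma/4)^k,\ (1-\gamma/8)^k\big).$$

Let $\rho=1$ if $k<k'$, let $\rho=\eta$ if $k=k'\ge1$, and let $\rho=0$ if $k=k'=0$.

**Lemma 8.** *There are $C_1,C_2,C_3$, depending only on $\Gamma$, such that $W:=(Z,C_1M,C_2R,C_3\sigma_0U)$ satisfies*

$$Q(W)\gtrsim N^{-4\varepsilon}\Theta\quad(k\ge3),\qquad Q(W)\gtrsim\sigma_0^2\rho^2\quad(k\le2).\tag{20}$$

*Moreover, $W(k,\gamma)\to(f(\gamma),0)$, the point $w^0=W(0,\gamma)$ does not depend on $\gamma$, and $\|w^0-(f(\gamma_-),0)\|^2\lesssim\sum_ja_j^2$.*

*Proof.* By (8), $Q(U)\gtrsim\|\Delta U\|^2\ge0$. For $k\ge3$ we use Lemmas 5–7. First choose $C_1$ so that (20) holds in case III, and then choose $C_2$ so that it holds in cases I and II.

Now let $k\le2$. At time $0$, no component or velocity depends on $\gamma$, which disposes of $k=k'=0$. For the other pairs, (16) and (19) give $|Q(Z)|+|Q(M)|\lesssim\sigma_0^2\rho^2$. It therefore suffices to prove $\|\Delta U\|\gtrsim\rho$ and to take $C_3$ large.

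For $k=k'\in\{1,2\}$, this bound follows by differentiating $U$. Suppose that $k<k'$. Then $\Delta U\ne0$. This is clear for $k=0$. For $k\ge1$, the equality $\Delta U=0$ would make the strictly convex function $s\mapsto(1-\gamma's)^{k'/k}$ agree with $1-\gamma s$ at $s=0,\frac18,\frac14$, which is impossible. Since $\Gamma$ is compact and $U(k',\cdot)\to0$ uniformly, we get $\|\Delta U\|\gtrsim1$.

Finally, $Z\to f$ by (19), and the other components tend to zero by dominated convergence. The claims about $w^0$ follow from $Z(0,\cdot)=f(\gamma_-)$, $M(0,\cdot)=0$, $R_j(0,\cdot)=a_j$, and $\sigma_0=a_0$. □

## 5. The Curves That Can Be Selected

This section combines the construction with Theorem 4. For a modulus $\omega$, put

$$[\omega]:=\Big(\int_0^1\Big(\frac{\omega(\eta)}\eta\Big)^2d\eta\Big)^{1/2}.$$

**Theorem 9.** *For a modulus $\omega$ and an integer $m\ge1$, the following statements are equivalent.*

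*(a) $[\omega]<\infty$.*

*(b) Every $\omega$-continuous curve $f:\Gamma\to\mathbb R^m$ is realized in a separable Hilbert space.*

*(c) There is $D<\infty$ such that every $\omega$-continuous curve $f:\Gamma\to\mathbb R^m$ that is also Lipschitz is realized in some finite-dimensional space with $d\le D$.*

*When they hold, one can take $d\lesssim[\omega]$ in (b), and the infimum of the possible $D$ in (c) is $\asymp[\omega]$.*

*Proof.* Assume (a), and take $\varepsilon=0$. We regularize $\omega$ by a frequency envelope, as in [18]:

$$\sigma_j:=2^{-j/2}\sum_{i\ge0}2^{-|i-j|/4}\,2^{i/2}\omega(2^{-i}).$$

The first two conditions in (13) are immediate. Young's convolution inequality and the monotonicity of $\omega(\eta)/\eta$ give

$$\sum_ja_j^2\lesssim\sum_i2^i\omega(2^{-i})^2\lesssim[\omega]^2.$$

Lemmas 2 and 8 now yield (b) with $d\lesssim[\omega]$.

Suppose in addition that $f$ is Lipschitz. Since $2^j\sigma_j$ increases to infinity, there is $p_1\ge2$ with $\operatorname{Lip}f\le2^{p_1}\sigma_{p_1}$. Replace $f_j$ by $f$ for $j\ge p_1$, which preserves (19). Delete all coordinates $R_j$ and $M_{ij}$ with $j>p_1$, so that finitely many remain.

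For pairs with $p\le p_1$, the proofs in Section 4 are unchanged, because the positive terms used in Lemmas 5 and 6 have $j=p$. For pairs with $p>p_1$, we have $Z^\circ=0$ at both arguments, and all remaining levels are complete. Every component then has $Q\ge0$. Lemma 2 gives (c) with $D\lesssim[\omega]$.

For the converses, let $v\in\mathbb R^m$ be a unit vector. Moduli are subadditive, so the curves

$$\gamma\mapsto\omega(\gamma-\gamma_-)v\qquad\text{and}\qquad\gamma\mapsto\min\{\omega(\gamma-\gamma_-),L(\gamma-\gamma_-)\}\,v\quad(L>0)$$

are $\omega$-continuous. The second is Lipschitz, by concavity. Under (b), apply (12) at $\delta=\gamma_-$ to the first curve. Under (c), apply it to the second and let $L\to\infty$.

With $\eta_0=\min\{1,\gamma_+-\gamma_-\}$, we find that $\int_0^{\eta_0}(\omega(\eta)/\eta)^2d\eta$ is finite under (b) and is $\lesssim D^2$ under (c). The integrand is nonincreasing, so this integral is at least $\eta_0[\omega]^2$. □

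For instance, a modulus equal to $\sqrt\eta\,(\log(1/\eta))^{-s}$ near $0$ has these properties exactly when $s>1/2$.

We next realize rough curves in finite dimensions. The idea is to let widely separated scales share coordinates, as in Assouad's embedding theorem [19]. Here this works because a fast component has decayed before a much slower one becomes significant.

**Theorem 10.** *Let $0<\alpha\le1$ and $m\ge1$. Every $\alpha$-Hölder curve $f:\Gamma\to\mathbb R^m$ is realized in some finite-dimensional space if and only if $\alpha>1/2$.*

*Proof.* If $\alpha\le1/2$, the curve $(\gamma-\gamma_-)^\alpha v$ with $v\ne0$ violates (12).

Let $\alpha>1/2$, and let $f$ be $\omega$-continuous with $\omega(\eta)=H\eta^\alpha$. Take

$$\varepsilon=\min\Big\{\frac1{64},\frac{\alpha-1/2}{15}\Big\},\qquad\sigma_j=H2^{-(1/2+11\varepsilon)j}.$$

Then (13) holds with $a_j=H2^{-\varepsilon j}$. In the rest of this proof, constants may also depend on $\alpha$ and $H$. In all three cases $\Theta\gtrsim\sigma_p^2\rho^2/N$. Since $26\varepsilon<1$, (20) gives

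$$Q(W)\ge cN^{-3}\rho^2\quad\text{for all pairs}.\tag{21}$$

Because $j_{h+1}\ge(1+\varepsilon)j_h$, the number of $i$ for which $(i,j)$ is admissible is bounded independently of $j$. We can therefore collect $C_2R_j$ and all coordinates $C_1M_{ij}$ with this $j$ into a vector $Y_j\in\mathbb C^{n_0}$, padded with zeros, where $n_0$ does not depend on $j$. We claim that

$$\|Y_j(k,\gamma)\|\lesssim2^{-\varepsilon j}e^{-ck2^{-j}},\qquad\operatorname{Lip}Y_j(k,\cdot)\lesssim k\,2^{-\varepsilon j}e^{-ck2^{-j}}.$$

For $R_j$, these bounds follow from $|1-\gamma\nu_j|\le e^{-\gamma_-\beta_j^2}$. For $M_{ij}$, they follow from

$$1-\gamma\mu_j\le e^{-\gamma_-\mu_j},\qquad\sqrt{\sigma_i\sigma_j}\lesssim2^{-j/4},\qquad\chi_i(k)2^i\lesssim k2^{8\varepsilon i}\le k2^{j/8}.$$

By the definition of the velocity, they imply for every pair that

$$\|\Delta Y_j\|+\|\Delta Y_j^\circ\|\lesssim N\rho\,2^{-\varepsilon j}e^{-cN2^{-j}}.\tag{22}$$

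(For $k=k'=0$, both sides vanish.)

Fix an integer $q\ge1$. Keep $Z$, $C_3\sigma_0U$, and $Y_0$, and replace the other components of $W$ by the $q$ sums

$$\sum_{h\ge1,\ h\equiv s\ (\mathrm{mod}\ q)}Y_{j_h},\qquad s=1,\dots,q.$$

These series converge absolutely and uniformly. The resulting family $\widehat W$ takes values in a finite-dimensional space, starts from a point independent of $\gamma$, and converges to $(f(\gamma),0)$.

Two indices $j<j'$ in the same sum satisfy $j\ge1$ and $j'\ge\Lambda j$, where $\Lambda=(1+\varepsilon)^q$. The difference $Q(\widehat W)-Q(W)$ consists of the cross terms of such indices. By (22) and the bound $e^{-cN2^{-j}}\lesssim(2^j/N)^5$,

$$\begin{aligned}|Q(\widehat W)-Q(W)|&\lesssim N^2\rho^2\sum_{j\ge1}e^{-cN2^{-j}}\sum_{j'\ge\Lambda j}2^{-\varepsilon j'}\\&\lesssim N^{-3}\rho^2\sum_{j\ge1}2^{(5-\varepsilon\Lambda)j}.\end{aligned}$$

The constants do not depend on $q$, and the last sum tends to $0$ as $q\to\infty$. For large $q$, (21) therefore gives $Q(\widehat W)\ge0$ for all pairs. Lemma 2 completes the proof. □

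These examples carry over to ADMM by means of Fitzpatrick's convex function [20].

**Corollary 11.** *Let $f:\Gamma\to\mathbb R^m$ be $\alpha$-Hölder with $1/2<\alpha\le1$. There are a finite-dimensional program (3) with a linear objective and a starting point such that the relaxed ADMM given by (2a)–(2b) and (4) satisfies $y^k\to(f(\gamma),0)$ for every $\gamma\in\Gamma$.*

*Proof.* Let $F_0:\mathbb R^n\to\mathbb R^n$ and $v^0$ realize $f$. Denote their iterates by $v^k$ and $\widetilde v^k$, so that $u^k=v^k-\widetilde v^k=F_0(\widetilde v^k)$. For $\xi=(\xi_1,\xi_2)\in\mathbb R^{2n}$, define

$$\varphi(\xi):=\sup_{v\in\mathbb R^n}\{\xi_1^TF_0(v)+v^T\xi_2-v^TF_0(v)\}.$$

By monotonicity, the supremum at $\xi=(\bar v,F_0(\bar v))$ is attained at $v=\bar v$. Hence $\varphi$ is proper, closed, and convex, and

$$(F_0(\bar v),\bar v)\in\partial\varphi(\bar v,F_0(\bar v)).\tag{23}$$

Consider the program

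$$\min\{\tau\mid\xi-(y,0)=0,\ x=(\xi,\tau)\in\operatorname{epi}\varphi,\ y\in\mathbb R^n\}.$$

Its ADMM subproblems are a proximal step for $\varphi$ and a strongly convex quadratic minimization, so (2a) is always solvable. With $\zeta:=\lambda+(y,0)$, condition (2a) reads

$$\widetilde\tau=\varphi(\widetilde\xi),\qquad\widetilde\lambda\in\partial\varphi(\widetilde\xi),\qquad\widetilde\lambda_1+(\widetilde\zeta-\zeta^k)_1=0,\qquad\widetilde\xi-(\widetilde y,0)+\widetilde\zeta-\zeta^k=0.$$

If $\zeta^k=(v^k,v^k)$, then by (23) these conditions hold for

$$\widetilde\xi=(\widetilde v^k,u^k),\qquad\widetilde\lambda=(u^k,\widetilde v^k),\qquad\widetilde y=\widetilde v^k-u^k,\qquad\widetilde\zeta=(\widetilde v^k,\widetilde v^k).$$

Since $\|w\|_G=\|\zeta\|$, Lemma 1 shows that $\widetilde\zeta$ is unique, and the equations then determine the other variables. The same formulas at a zero of $F_0$ give a solution of the variational inequality.

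Start from $y^0=0$, $\lambda^0=(v^0,v^0)$, and any $x^0$. By induction, $\zeta^k=(v^k,v^k)$ for all $k$, and hence $\widetilde y^k\to(f(\gamma),0)$. Since $y^{k+1}=(1-\gamma)y^k+\gamma\widetilde y^k$ and $|1-\gamma|<1$, the sequence $y^k$ has the same limit. □

For $1/2<\alpha<1$, the Weierstrass function $\sum_j2^{-\alpha j}\cos(2^j\gamma)$ is $\alpha$-Hölder and nowhere differentiable [21]. So on a single finite-dimensional problem, the selected solution can be a nowhere differentiable function of $\gamma\in\Gamma$.

Likewise, a self-similar Koch arc of dimension $s\in(1,2)$ has a $1/s$-Hölder parametrization. The set of solutions reached by changing $\gamma$ alone can therefore have any Hausdorff dimension in $(1,2)$, although by Section 3 a selection curve always has zero area.

## 6. Concluding Remarks

The two inequalities behind the nonergodic rate in [5] also limit how the selected solution can vary with the relaxation factor. On a compact subinterval of $(0,2)$, the resulting square Dini condition is exact for classes of curves defined by a modulus of continuity, when problems in Hilbert space are allowed. For finite-dimensional problems, the exact Hölder threshold is $1/2$.

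The necessary condition (12) is pointwise, whereas the sufficient condition in Theorem 9 uses one modulus on all of $\Gamma$. We have not classified the individual curves that lie between the two. We have also not determined the least dimension needed for a given $\alpha$ in Theorem 10, or which curves occur when $F$ is required to be smooth.

## References

[1] B. Martinet, "Régularisation d'inéquations variationnelles par approximations successives," *Revue Française d'Informatique et de Recherche Opérationnelle*, vol. 4, pp. 154–158, 1970.

[2] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, vol. 14, pp. 877–898, 1976.

[3] E. G. Gol'shtein and N. V. Tret'yakov, "Modified Lagrangians in convex programming and their generalizations," *Mathematical Programming Study*, no. 10, pp. 86–97, 1979.

[4] X. Cai, G. Gu, B. He, and X. Yuan, "A proximal point algorithm revisit on the alternating direction method of multipliers," *Science China Mathematics*, vol. 56, pp. 2179–2186, 2013.

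[5] M. Li and Y. You, "Convergence analysis of the relaxed proximal point algorithm," *Abstract and Applied Analysis*, vol. 2013, Article ID 912846, 2013.

[6] G. Gu and J. Yang, "Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems," *SIAM Journal on Optimization*, vol. 30, pp. 1905–1921, 2020.

[7] G. Gu and J. Yang, "On the optimal ergodic sublinear convergence rate of the relaxed proximal point algorithm for variational inequalities," arXiv:1905.06030, 2019.

[8] K. Bredies, E. Chenchene, D. A. Lorenz, and E. Naldi, "Degenerate preconditioned proximal point algorithms," *SIAM Journal on Optimization*, vol. 32, pp. 2376–2401, 2022.

[9] X. Li, R. T. Rockafellar, and D. Sun, "Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization," arXiv:2609.23519, 2026.

[10] F. J. Aragón-Artacho and C. López-Pastor, "On the optimal relaxation parameter of graph-based splitting methods for subspaces," arXiv:2604.04206, 2026.

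[11] Y. Kobayashi, "Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups," *Journal of the Mathematical Society of Japan*, vol. 27, pp. 640–665, 1975.

[12] F. Alvarez and J. Peypouquet, "Asymptotic almost-equivalence of abstract evolution systems," arXiv:0904.2157, 2009.

[13] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[14] F. A. Valentine, "A Lipschitz condition preserving extension for a vector function," *American Journal of Mathematics*, vol. 67, pp. 83–93, 1945.

[15] A. Genel and J. Lindenstrauss, "An example concerning fixed points," *Israel Journal of Mathematics*, vol. 22, pp. 81–86, 1975.

[16] H. H. Bauschke and T. T. Tung, "Cesàro means of firmly nonexpansive iterates need not converge strongly," arXiv:2605.25491, 2026.

[17] H. Brézis, *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*, North-Holland, 1973.

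[18] T. Tao, "Global regularity of wave maps I. Small critical Sobolev norm in high dimension," *International Mathematics Research Notices*, no. 6, pp. 299–328, 2001.

[19] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bulletin de la Société Mathématique de France*, vol. 111, pp. 429–448, 1983.

[20] S. Fitzpatrick, "Representing monotone operators by convex functions," *Proceedings of the Centre for Mathematical Analysis, Australian National University*, vol. 20, pp. 59–65, 1988.

[21] G. H. Hardy, "Weierstrass's non-differentiable function," *Transactions of the American Mathematical Society*, vol. 17, pp. 301–325, 1916.
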